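# Bias Correction by Combining Bandwidths and the Variance of Higher Order Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bias of a kernel density estimate can be lowered by combining its values at several bandwidths, at a cost in variance. This paper determines that cost when no bandwidth exceeds the original one. For every square integrable kernel $K$ with a finite absolute $k$th moment, the function

$$k\left[(-1)^{k-1}K(x)+\sum_{j=1}^{k-1}\frac{(-1)^{j-1}(k+j)!}{(j-1)!\,(j+1)!\,(k-1-j)!}\int_0^1t^{j-1}K(x/t)\,dt\right]$$

is a kernel of order $k$ whose variance constant is exactly $k^2\int K^2$. No smoothness of $K$ is needed, and the leading bias is that of the Fan–Hu kernel divided by the $k$th Catalan number. For every such $K$, the infimum of the variance constant over all combinations of order $k$ is found in closed form. If $K$ is also a compactly supported symmetric density and the bandwidths are confined to $[ah,h]$, with $0<a<1$ fixed, the infimum at even order $k$ is $\{(1+a)/(1-a)\}^{k+o(k)}$. When $a$ varies with $k$, it is $O(k)$ if and only if $a=O(1/k)$.

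*AMS subject classification.* Primary 62G07. Secondary 62G20, 30H10.

*Key words and phrases.* Bias correction, generalized jackknife, higher order kernel, Mellin transform, minimum variance.

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are independent observations from a density $f$. A kernel is a real integrable function $K$ with $\int K=1$, and the kernel estimate with bandwidth $h$ is

$$\hat f_h(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big).\tag{1.1}$$

Write $\tau_j(K)=\int x^jK(x)\,dx$ and $R(K)=\int K^2$. The kernel has order $k$ if $\int|x^kK(x)|\,dx<\infty$ and $\tau_j(K)=0$ for $1\le j<k$. For smooth $f$, the leading bias is then proportional to $\tau_k(K)h^k$, and the leading variance to $R(K)/(nh)$.

Fan and Hu (1992) raise the order of a kernel by differentiating (1.1) in $h$. Their main theorem says that, if $\int|x^{2k}K^{(k)}(x)|\,dx<\infty$, then

$$W_k(x)=\sum_{l=0}^{k-1}\binom{k}{l+1}\frac{x^lK^{(l)}(x)}{l!}\tag{1.2}$$

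has order $k$, and $\tau_k(W_k)=(-1)^{k-1}\tau_k(K)$. The hypothesis excludes the uniform and Epanechnikov kernels. The conclusion gives no control of $R(W_k)$, which increases quickly in their numerical example.

We strengthen this theorem in three steps. Theorem 1 gives an explicit correction that needs no derivatives, has an exponentially smaller bias constant, and multiplies $R(K)$ by exactly $k^2$. For symmetric $K$ and even $k$, the factor drops below $2k/\pi$. Theorem 3 finds, for every square integrable $K$, the infimum of the variance constant over all corrections that use bandwidths at most $h$. Theorem 4 finds the sharp exponential cost of also bounding the bandwidths from below, under a condition met by all compactly supported, square integrable kernels. One consequence is that $R(W_k)$ grows faster than any exponential for every smooth, compactly supported $K$.

Many other constructions are available. Schucany and Sommers (1977) and Mynbaev and Martins-Filho (2010) combine finitely many bandwidths, and Berlinet (1993) multiplies $K$ by polynomials. These methods already dispense with smoothness. Jones and Foster (1993) compare several constructions, while Wand and Schucany (1990) and Ascoli (2018) treat the normal kernel. At a fixed order, Mynbaev *et al.* (2014) make the bias constant arbitrarily small with bounded variance. Chernova *et al.* (2018) optimize the weights for a given finite set of bandwidths.

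The closest optimality result is that of Gasser *et al.* (1985), whose minimum variance kernels are the uniform case of Theorems 1 and 3. The same variance factors occur in Andrews and Guggenberger (2003), and Guggenberger and Sun (2006) average over bandwidths in that time series setting. The isometry behind Theorem 1 is known in other contexts. Its simplest form is in Brown *et al.* (1965), and the general form is the Müntz transform of Alili and Wu (2014). Theorem 3 is obtained by a reduction to Szegő's extremal problem. The exponent in Theorem 4 is the Chebyshev exponent familiar from extrapolation with uncorrelated errors (Hoel and Levine (1964)). Their bound does not apply here, because estimates at neighboring bandwidths are strongly correlated. To our knowledge, the optimum for a general base kernel and the bounds of Theorem 4 are new. All our lower bounds concern linear combinations of (1.1) over bandwidths, and their limits.

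The results are stated and illustrated in section 2, and proved in section 3.

## 2 Main Results

We first describe the corrections to be compared. Put $K_t(x)=K(x/t)/t$. Let $\mathcal M$ be the set of real signed Borel measures $\mu$ on $(0,1]$ with $\|\mu\|=\int t^{-1/2}\,d|\mu|(t)<\infty$. The combination $\int\hat f_{th}(x)\,d\mu(t)$ is again of the form (1.1), with $K$ replaced by

$$K_\mu(x)=\int K_t(x)\,d\mu(t).$$

Call $m(s)=\int t^s\,d\mu(t)$, defined for $\operatorname{Re}s\ge-1/2$, the *multiplier* of $\mu$. By Fubini's theorem and Minkowski's inequality,

$$\tau_j(K_\mu)=m(j)\tau_j(K),\qquad R(K_\mu)\le\|\mu\|^2R(K),\tag{2.1}$$

and $K_\mu$ has every absolute moment that $K$ has.

For a finite set $J$ of positive integers, call $\mu\in\mathcal M$ a *$J$-correction* if $m(0)=1$ and $m(j)=0$ for $j\in J$. When $\int|x^kK(x)|\,dx<\infty$, (2.1) shows that $K_\mu$ is a kernel of order $k$ exactly when $\mu$ is a $J_k(K)$-correction, where

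$$J_k(K)=\{j:1\le j<k,\ \tau_j(K)\ne0\}.$$

The restriction $t\le1$ fixes the scale. Without it, dilation would make $R(K_\mu)$ arbitrarily small. It also ensures that, if $K$ vanishes outside an interval containing the origin, then so does $K_\mu$.

The variance depends on other values of the multiplier. For $R(K)<\infty$, define

$$w(y)=\Big|\int_0^\infty x^{-1/2+iy}K(x)\,dx\Big|^2+\Big|\int_0^\infty x^{-1/2+iy}K(-x)\,dx\Big|^2,$$

with the integrals taken in the sense of Plancherel's theorem.

**Lemma 2.1.** *If $R(K)<\infty$, then $w$ is even and integrable, and for $\mu\in\mathcal M$,*

$$R(K_\mu)=\frac1{2\pi}\int_{-\infty}^\infty|m(-\tfrac12+iy)|^2\,w(y)\,dy.$$

By its construction, the kernel (1.2) is

$$W_k=\sum_{l=0}^{k-1}\frac{(-1)^l}{l!}\,\frac{\partial^lK_t}{\partial t^l}\Big|_{t=1}.\tag{2.2}$$

The same operation applied to $t^s$ gives $\prod_{j=1}^{k-1}(1-s/j)$. This polynomial has the required zeros, but it is unbounded on the line $\operatorname{Re}s=-1/2$. We therefore pair each zero with a pole at its mirror image in that line:

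$$m_J(s)=A_J\prod_{j\in J}\frac{j-s}{j+1+s},\qquad A_J=\prod_{j\in J}\Big(1+\frac1j\Big).\tag{2.3}$$

The resulting kernel is

$$L_J(x)=A_J\Big[(-1)^{|J|}K(x)+\sum_{j\in J}d_j\int_0^1t^{j-1}K(x/t)\,dt\Big],\qquad d_j=(2j+1)\prod_{l\in J\setminus\{j\}}\frac{l+j+1}{l-j}.\tag{2.4}$$

**Theorem 1.** *Let $K$ be a kernel with $\int|x^kK(x)|\,dx<\infty$, and let $J_k(K)\subset J\subset\{1,\dots,k-1\}$. Then $L_J$ is a kernel of order $k$, and $\tau_k(L_J)=m_J(k)\tau_k(K)$. If $R(K)<\infty$, then*

$$R(L_J)=A_J^2\,R(K).$$

*For $J=\{1,\dots,k-1\}$, the constants are*

$$A_J^2=k^2,\qquad m_J(k)=(-1)^{k-1}\frac{k!\,(k+1)!}{(2k)!}.\tag{2.5}$$

The last case is the function displayed in the abstract.

**Remark 1.** For symmetric $K$ and $k=2r$, we may take $J=\{2,4,\dots,2r-2\}$. Then

$$A_J^2=\Big\{\frac{2r}{4^r}\binom{2r}{r}\Big\}^2<\frac{4r}\pi,\qquad m_J(2r)=(-1)^{r-1}\frac{(2r-1)!!\,(2r+1)!!}{(4r-1)!!},$$

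where the inequality is Wallis's. For comparison, the Fan–Hu kernel $W_{2r-1}$ has order $2r$ and multiplies $\tau_{2r}(K)$ by $2r-1$.

Let $\tilde f$ be the estimate (1.1) with kernel $L_J$. Because Theorem 1 is exact in $k$, the order may be allowed to grow with $n$.

**Theorem 2.** *Let $K$ and $J$ be as in Theorem 1, with $R(K)<\infty$.*

*(i) If $f$ and its first $k$ derivatives are bounded and continuous, then as $h\to0$,*

$$E\tilde f(x)=f(x)+m_J(k)\tau_k(K)\frac{f^{(k)}(x)}{k!}(-h)^k+o(h^k),\qquad\operatorname{Var}\tilde f(x)=\frac{A_J^2R(K)f(x)+o(1)}{nh}.$$

*(ii) Let $K$ be symmetric and vanish outside $[-1,1]$, and take $J$ as in Remark 1. Suppose that $f(x+hy)=\sum_{j\ge0}\alpha_jy^j$ for $|y|\le1$, where $|\alpha_j|\le M(1-\rho)\rho^j$ and $0<\rho<1$. Then*

$$E\{\tilde f(x)-f(x)\}^2\le\frac{4r}{\pi}R(K)\Big(2M^2\rho^{4r}+\frac M{nh}\Big).$$

*For fixed $h$ and $r=\lceil\log n/(4\log(1/\rho))\rceil$, this is $O(n^{-1}\log n)$.*

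**Example 1.** For a symmetric kernel, the fourth order correction is

$$L_{\{2\}}(x)=\frac{15}2\int_0^1tK(x/t)\,dt-\frac32K(x).$$

Table 1 compares the two methods for the standard normal density $\phi$. The values of $R(W_{2r-1})$ are those of Fan and Hu.

Table 1: Corrections of the normal kernel

| order $2r$ | $R(W_{2r-1})$ | $R(L_J)$ | $\tau_{2r}(W_{2r-1})/\tau_{2r}(\phi)$ | $\tau_{2r}(L_J)/\tau_{2r}(\phi)$ |
|---|---|---|---|---|
| 4 | 1.4149 | 0.6347 | 3 | $-3/7$ |
| 6 | 3.3145 | 0.9917 | 5 | $5/33$ |
| 8 | 6.9908 | 1.3499 | 7 | $-7/143$ |

The weights in (2.4) do not depend on $K$ once $J$ is chosen. What can be gained by adapting them to $K$ is measured by one number,

$$G(K)=\exp\Big\{\frac1{2\pi}\int_{-\infty}^\infty\frac{\log w(y)}{y^2+1/4}\,dy\Big\},$$

which is taken to be zero when the integral is $-\infty$.

**Theorem 3.** *For every kernel with $R(K)<\infty$ and every finite set $J$ of positive integers,*

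$$\inf\{R(K_\mu):\mu\text{ is a }J\text{-correction}\}=A_J^2\,G(K).$$

*The infimum over finitely supported $J$-corrections is the same. Moreover $G(K)\le R(K)$, and $G(K)\ge1/\lambda$ if $K$ vanishes outside an interval of length $\lambda$ containing the origin.*

**Remark 2.** With $J=J_k(K)$, Theorem 3 gives the infimum over all combinations of order $k$. The variance efficiency of $L_J$ is therefore $G(K)/R(K)$, the same at every order. The uniform densities on $[0,1]$ and $[-1,1]$ have $G(K)=R(K)$. Hence the variance factors in (2.5) and Remark 1 cannot be lowered for all kernels, even with weights depending on $K$.

The correction (2.4) uses arbitrarily small bandwidths, whereas (2.2) uses only bandwidths near $h$. The next theorem covers the range between them. Let $q\in\{1,2\}$ and $J=\{q,2q,\dots,Nq\}$. Provided the moments exist, $q=2$ corresponds to order $2N+2$ for a symmetric density $K$, and $q=1$ to order $N+1$ for a density on $[0,\infty)$. For $0\le a<1$, put

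$$V_N(a)=\inf\{R(K_\mu):\mu\text{ is a }J\text{-correction carried by }[a,1]\},\qquad\Lambda=N\log\frac{1+a^{q/2}}{1-a^{q/2}}.$$

We write $\asymp$ when the ratio of two quantities lies between positive constants. If $G(K)>0$, Theorem 3 gives $V_N(0)\asymp N^{2/q}$.

**Theorem 4.** *Let $K$ be a kernel with $R(K)<\infty$ and $G(K)>0$, and fix $a_0<1$. The following hold uniformly in $N\ge1$ and $0\le a\le a_0$.*

*(i) There is a constant $C$, and for each $\varepsilon>0$ a constant $c_\varepsilon>0$, such that*

$$c_\varepsilon\,e^{(2-\varepsilon)\Lambda}\le\frac{V_N(a)}{V_N(0)}\le C\,e^{2\Lambda}.$$

*(ii) If $w(y)\asymp(1+|y|)^{-2p}$ on the real line, for some $p>1/2$, then*

$$\frac{V_N(a)}{V_N(0)}\asymp(1+\Lambda)^{-2p-2/q}\,e^{2\Lambda}.$$

Since $V_N$ is nondecreasing in $a$, part (i) shows that $V_N(a_N)=O(V_N(0))$ if and only if $a_N=O(N^{-2/q})$. For these kernels, any jackknife whose bandwidths stay within a fixed ratio has a variance constant exponential in the order, however many bandwidths it uses. Letting the ratio tend to one gives

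**Corollary.** *If $K$ is an infinitely differentiable kernel with compact support, then the kernels (1.2) satisfy $R(W_k)^{1/k}\to\infty$.*

**Example 1** (*continued*). For $K=\phi$, $w(y)$ is proportional to $|\Gamma(1/4+iy/2)|^2$, which decays exponentially. Thus $G(\phi)=0$. The infimum in Theorem 3 is zero, and Theorem 4 does not apply.

**Example 2.** Let $K(x)$ be proportional to $(1-|x|^\alpha)^\nu$ on $[-1,1]$ and zero elsewhere, where $\alpha>0$ and $\nu\ge0$ is an integer. This covers the uniform, triangular, Epanechnikov, biweight and tricube kernels. A beta integral gives

$$w(y)=\frac12\prod_{l=0}^\nu\frac{(1+l\alpha)^2}{(l\alpha+1/2)^2+y^2},$$

and (3.1) below gives $G(K)=1/2$. Each of these kernels can therefore be corrected to come arbitrarily close to the variance constant of the minimum variance kernel of Gasser *et al.* (1985). Theorem 4(ii) applies with $p=\nu+1$. For the Epanechnikov kernel at order $2N+2$, the infimum grows like $9^N/N^4$ with bandwidths in $[h/2,h]$, and like $N$ with bandwidths in $[h/N,h]$.

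**Example 3.** Let $K=(U+U_{1/4})/2$, where $U$ is the uniform density on $[-1,1]$. Its function $w$ is that of $U$ multiplied by $|1+4^{-iy}/2|^2$. The function $\log|1+4^{-z}/2|$ is bounded and harmonic for $\operatorname{Re}z>0$, so Poisson's formula at $z=1/2$ gives $G(K)=\frac12(5/4)^2$. At every order, the infimum for this symmetric unimodal density is $25/16$ times that of Example 2.

## 3 Proofs

### 3.1 Proof of Lemma 2.1

The real functions $F_\pm(v)=e^{v/2}K(\pm e^v)$ satisfy $\int F_+^2+\int F_-^2=R(K)$. With $\hat F(y)=\int e^{iyv}F(v)\,dv$, we have $w=|\hat F_+|^2+|\hat F_-|^2$, so $w$ is even and integrable. Replacing $K$ by $K_\mu$ replaces $F_\pm(v)$ by

$$\int t^{-1/2}F_\pm(v-\log t)\,d\mu(t).$$

This is a convolution with a finite measure, and its Fourier transform is $m(-\frac12+iy)\hat F_\pm(y)$. Plancherel's theorem gives the result. ∎

### 3.2 Proofs of Theorems 1 and 2

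**Proof of Theorem 1.** The rational function $m_J/A_J$ tends to $(-1)^{|J|}$ at infinity. Its poles are simple, with residue $d_j$ at $-j-1$. Hence

$$m_J(s)=A_J\Big[(-1)^{|J|}+\sum_{j\in J}d_j\int_0^1t^{s+j}\,dt\Big],\qquad\operatorname{Re}s\ge-\tfrac12.$$

Thus $m_J$ is the multiplier of

$$\mu_J=A_J\Big[(-1)^{|J|}\delta_1+\sum_{j\in J}d_jt^j\,dt\Big]\in\mathcal M,$$

and $L_J=K_{\mu_J}$. By (2.3), $m_J(0)=1$ and $m_J$ vanishes on $J$. The statements on moments follow from (2.1).

On the line $\operatorname{Re}s=-1/2$ we have $|j-s|=|j+1+s|$, so $|m_J(s)|=A_J$. Lemma 2.1, applied to $\mu_J$ and to $\delta_1$, gives $R(L_J)=A_J^2R(K)$.

For $J=\{1,\dots,k-1\}$, the product $A_J$ telescopes to $k$. Also $\prod_{j\in J}(j-k)=(-1)^{k-1}(k-1)!$ and $\prod_{j\in J}(j+1+k)=(2k)!/(k+1)!$. This proves (2.5). ∎

**Proof of Theorem 2.** We have

$$E\tilde f(x)=\int L_J(y)f(x-hy)\,dy,\qquad nh\operatorname{Var}\tilde f(x)=\int L_J^2(y)f(x-hy)\,dy-h\{E\tilde f(x)\}^2.$$

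Part (i) follows from Theorem 1, Taylor's formula and dominated convergence.

In part (ii), $L_J$ vanishes outside $[-1,1]$. On this interval, $f(x-hy)$ is at most $M$ and differs from its Taylor polynomial of degree $2r-1$ by at most $M\rho^{2r}$. The variance is therefore at most $MR(L_J)/(nh)$. By the Cauchy–Schwarz inequality, the squared bias is at most $2M^2\rho^{4r}R(L_J)$. Now use Remark 1. ∎

### 3.3 Proof of Theorem 3

Let $\omega(v)=1/\{\pi(1+v^2)\}$. The map $z=(\zeta-1)/(\zeta+1)$ sends the right half plane onto the unit disc. On the boundary $\zeta=iv$, it sends $\omega(v)\,dv$ to normalized arc length $d\sigma$. We use two classical results; see Hoffman (1962, Chapters 4 and 5).

*Poisson–Jensen inequality.* Let $\Phi$ be bounded and analytic for $\operatorname{Re}\zeta>0$, with $\Phi(1)\ne0$, and let it vanish at finitely many distinct points $\zeta_j>1$ (and possibly elsewhere). Then $\log|\Phi(iv)|$ is $\omega$-integrable, and

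$$\int\log|\Phi(iv)|\,\omega(v)\,dv\ge\log|\Phi(1)|+\sum_j\log\frac{\zeta_j+1}{\zeta_j-1}.$$

*Szegő's theorem.* If $\varrho\ge0$ is integrable on the unit circle, the infimum of $\int|P|^2\varrho\,d\sigma$ over polynomials with $P(0)=1$ is $\exp\int\log\varrho\,d\sigma$.

We also use the standard Poisson integral

$$\int\log|v-z|\,\omega(v)\,dv=\log|i-z|,\qquad\operatorname{Im}z\le0.\tag{3.1}$$

One lemma yields the lower bounds of both Theorem 3 and Theorem 4. For a parameter $\gamma\ge0$, define

$$s(\zeta)=(\gamma+\tfrac12)\zeta-\frac\gamma\zeta-\frac12=(\zeta-1)\Big(\gamma+\frac12+\frac\gamma\zeta\Big),\qquad y(v)=(\gamma+\tfrac12)v+\frac\gamma v.\tag{3.2}$$

Then $s(iv)=-\frac12+iy(v)$, and $s$ maps $[1,\infty)$ increasingly onto $[0,\infty)$. Let $\zeta(s)$ be the inverse map, and put

$$g(s)=\log\frac{\zeta(s)+1}{\zeta(s)-1},\qquad I(\gamma)=\int\log w(y(v))\,\omega(v)\,dv.$$

**Lemma 3.1.** *Let $R(K)<\infty$. Every $J$-correction satisfies $R(K_\mu)\ge A_J^2G(K)$. If it is carried by $[a,1]$ with $a>0$, then for every $\gamma>0$,*

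$$\log R(K_\mu)\ge\log(2\gamma+\tfrac12)+I(\gamma)+2\gamma\log a+2\sum_{j\in J}g(j).\tag{3.3}$$

**Proof.** First let $\gamma>0$ and $a>0$, so that $m$ is entire. Define

$$\Phi(\zeta)=a^{\gamma/\zeta}\,m(s(\zeta))=\int t^{-1/2}\,t^{(\gamma+1/2)\zeta}\,(a/t)^{\gamma/\zeta}\,d\mu(t).$$

For $\operatorname{Re}\zeta>0$, the last two factors of the integrand have modulus at most one. Hence $\Phi$ is bounded and analytic there. Moreover $\Phi(1)=a^\gamma$, $\Phi(\zeta(j))=0$ for $j\in J$, and $|\Phi(iv)|=|m(-\frac12+iy(v))|$ for $v\ne0$. The Poisson–Jensen inequality gives

$$\int\log|\Phi(iv)|\,\omega(v)\,dv\ge\gamma\log a+\sum_{j\in J}g(j).\tag{3.4}$$

The function $y(v)$ takes each value at most twice. By Lemma 2.1,

$$4\pi R(K_\mu)\ge\int|\Phi(iv)|^2\,\frac{w(y(v))\,|y'(v)|}{\omega(v)}\,\omega(v)\,dv.\tag{3.5}$$

Write $y'(v)=(\gamma+\frac12)(v^2-v_0^2)/v^2$, where $v_0^2=\gamma/(\gamma+\frac12)$. Then (3.1) gives

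$$\int\omega\log|y'|=\log(2\gamma+\tfrac12),\qquad-\int\omega\log\omega=\log4\pi.$$

Both integrals converge absolutely, and the fraction in (3.5) is $\omega$-integrable. Thus $I(\gamma)$ is well defined in $[-\infty,\infty)$. Taking logarithms in (3.5), and using the concavity of the logarithm and (3.4), we obtain (3.3).

Now let $\gamma=0$. The same argument applies to any $J$-correction, with $\Phi(\zeta)=m((\zeta-1)/2)$. Since $y(v)=v/2$ is one to one, $4\pi$ is replaced by $2\pi$ in (3.5). The result is

$$\log R(K_\mu)\ge I(0)+2\sum_{j\in J}g(j).$$

Here $I(0)=\log G(K)$ and $g(j)=\log(1+1/j)$. ∎

**Proof of Theorem 3.** Lemma 3.1 gives the lower bound.

For the upper bound, note that $\mathcal M$ is closed under multiplicative convolution, which multiplies the multipliers. The measure $\delta_1-dt$ has multiplier $s/(s+1)$. Hence, for a real polynomial $P$ with $P(0)=1$, the function $m_J(s)P(s/(s+1))$ is the multiplier of a $J$-correction $\mu$. By Lemma 2.1, with $y=v/2$,

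$$R(K_\mu)=A_J^2\int\Big|P\Big(\frac{iv-1}{iv+1}\Big)\Big|^2\varrho(v)\,\omega(v)\,dv,\qquad\varrho(v)=\frac{1+v^2}4\,w(v/2).$$

The weight $\varrho$ is $\omega$-integrable, and $\int\omega\log\varrho=\log G(K)$ by (3.1). By Szegő's theorem, the infimum of the integral over complex polynomials with $P(0)=1$ is $G(K)$. Since $\varrho$ is even, conjugating the coefficients of $P$ leaves the integral unchanged. By convexity, taking their real parts does not increase it. This proves the formula.

Next consider the continuous map

$$t\mapsto\big(K_t,\,(t^j)_{j\in J\cup\{0\}}\big)\in L^2(\mathbb R)\times\mathbb R^{|J|+1}.$$

Its Bochner integral against a $J$-correction $\mu$ lies in the closed linear span of its values. There are therefore finitely supported measures $\mu_l$ with $K_{\mu_l}\to K_\mu$ in $L^2$ and $\int t^j\,d\mu_l\to m(j)$ for $j\in J\cup\{0\}$. Fix $|J|+1$ points $t_i\in(0,1]$ at which the matrix $(t_i^j)$ is invertible. Adding masses that tend to zero at these points makes each $\mu_l$ an exact $J$-correction. So finite supports give the same infimum.

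Finally take $J=\emptyset$. The choice $\mu=\delta_1$ gives $G(K)\le R(K)$. Under the support condition, $1=(\int K_\mu)^2\le\lambda R(K_\mu)$ whenever $m(0)=1$, so $G(K)\ge1/\lambda$. ∎

### 3.4 Proof of Theorem 4

Put $b=a^{q/2}$ and $b_0=a_0^{q/2}$. We may assume $b_0\ge1/2$. Throughout, $b\le b_0$, and $c,C$ denote positive constants depending only on $K$, $q$ and $a_0$. From the definition of $\Lambda$ and from $V_N(0)\asymp N^{2/q}$,

$$2Nb\le\Lambda\le CNb,\qquad a^{-1}\asymp V_N(0)\,\Lambda^{-2/q}\quad(a>0).\tag{3.6}$$

We need three lemmas. The first chooses the parameter in (3.3).

**Lemma 3.2.** *Suppose that $Nb\ge2$, and let*

$$\gamma=\gamma(b)=\frac{(2qN+1)b-1}{2(1-b^2)}.$$

*Then $\gamma\ge1$, $\gamma\asymp\Lambda$, and $V_N(a)\ge c\,a^{-1}e^{2\Lambda+I(\gamma)}$.*

**Proof.** We have $Nb-\frac12\le\gamma\le CNb$, which gives the first two claims. Substitution in (3.2) gives $s(1/b)=qN$, so $Ng(qN)=\Lambda$.

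For $0<s\le q$, (3.2) gives $s/(3\gamma)\le\zeta(s)-1\le s/\gamma\le2$. Hence

$$g(s)=\log(\gamma/s)+O(1),\qquad0<s\le q,\tag{3.7}$$

with an absolute bound on the error. Integration by parts now yields

$$\begin{aligned}\int_0^{qN}g(s)\,ds&=q\Lambda+\int_1^{1/b}\frac{2s(\zeta)}{\zeta^2-1}\,d\zeta\\&=q\Lambda+\int_1^{1/b}\Big(\frac{2\gamma}\zeta+\frac1{\zeta+1}\Big)d\zeta\\&\ge q\Lambda+(2\gamma+1)\log(1/b)-\log2.\end{aligned}$$

The function $g$ is positive. It is also convex, because

$$g'(s)=-\frac{2}{(1-\zeta^{-2})\{(\gamma+\frac12)\zeta^2+\gamma\}}$$

increases with $\zeta=\zeta(s)$. The trapezoidal rule overestimates the integral of a convex function. Together with (3.7), this gives

$$\begin{aligned}\sum_{j=1}^Ng(qj)&\ge\frac1q\int_q^{qN}g+\frac12g(q)\\&\ge\frac1q\int_0^{qN}g-\frac12\log\gamma-C\\&\ge\Lambda+(\gamma+\tfrac12)\log(1/a)-\frac12\log\gamma-C.\end{aligned}$$

Inserting this in (3.3) gives $\log R(K_\mu)\ge2\Lambda+\log(1/a)+I(\gamma)-C$. ∎

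For a general kernel, $w$ may be very small near the turning values of $y(v)$, where $I(\gamma)$ puts much weight. Averaging over $\gamma$ removes this difficulty. Write $x^-=\max(-x,0)$.

**Lemma 3.3.** *If $G(K)>0$, then $\int_{\gamma/2}^\gamma I(u)^-\,du=o(\gamma^2)$ as $\gamma\to\infty$.*

**Proof.** Let $\ell=(\log w)^-$. Since $w$ is integrable and $G(K)>0$, we have $\int_1^\infty\ell(y)y^{-2}\,dy<\infty$. Put $T=v+1/v$ for $v>0$. Since $w$ is even,

$$I(u)^-\le\frac2\pi\int_0^\infty\ell(uT+v/2)\,\frac{dv}{1+v^2}.$$

If $\gamma\ge1$ and $\gamma/2\le u\le\gamma$, then $y=uT+v/2$ lies in $[\gamma,2\gamma T]$. Changing variables from $u$ to $y$ and using Tonelli's theorem,

$$\int_{\gamma/2}^\gamma I(u)^-\,du\le\frac2\pi\int_\gamma^\infty\ell(y)\int_{\{T\ge y/(2\gamma)\}}\frac{dv}{T(1+v^2)}\,dy.$$

For $A>0$, the inequality $T\ge A$ forces $v\ge A/2$ or $v\le2/A$. Each of these sets has mass at most $2/A$ under $dv/(1+v^2)$. With $A=y/(2\gamma)$, the inner integral is therefore at most $4/A^2=16\gamma^2/y^2$. The whole expression is at most $16\gamma^2\int_\gamma^\infty\ell(y)y^{-2}\,dy=o(\gamma^2)$. ∎

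The last lemma constructs a correction that matches the lower bound.

**Lemma 3.4.** *If $Nb\ge1/2$, there is a $J$-correction $d\mu=\psi(t)\,dt$ on $[a,1]$ such that*

$$\|\mu\|^2+\int\psi^2\le Ca^{-1}e^{2\Lambda},\tag{3.8}$$

$$|m(-\tfrac12+iy)|^2\le Ca^{-1}\Lambda^{1/q}e^{\pi|y|}\quad\text{for all real }y.\tag{3.9}$$

**Proof.** Let $P_N$ and $Q_N$ be the Legendre functions of the first and second kinds. The classical formulas used below are in Whittaker and Watson (1927, Chapter 15). Put

$$x_0=\frac{1+b^2}{1-b^2},\qquad H(u)=P_N\Big(\frac{1+b^2-2u}{1-b^2}\Big).$$

By Neumann's formula,

$$D:=\int_{b^2}^1H(u)\,\frac{du}u=\int_{-1}^1\frac{P_N(x)}{x_0-x}\,dx=2Q_N(x_0)>0.$$

Take $\psi(t)=qH(t^q)/(Dt)$ on $[a,1]$. Its multiplier is

$$m(s)=\frac1D\int_{b^2}^1u^{s/q-1}H(u)\,du.\tag{3.10}$$

On $[b^2,1]$, $H$ is orthogonal to all polynomials of degree less than $N$. Hence $\mu$ is a $J$-correction. Orthogonality to $\{H(u)-H(0)\}/u$ gives $\int_{b^2}^1H^2(u)\,du/u=H(0)D$, and so

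$$B:=\int_a^1t\psi^2(t)\,dt=\frac{qP_N(x_0)}{2Q_N(x_0)}.$$

Clearly $\int\psi^2\le B/a$. The Cauchy–Schwarz inequality gives $\|\mu\|^2\le B\int_a^1t^{-2}dt\le B/a$.

To bound $B$, let $\beta=2b/(1+b)^2$, so that $\beta\le1/2$ and $N\beta\ge1/4$. The integrals of Laplace and Heine read

$$P_N(x_0)=\frac{e^\Lambda}\pi\int_0^\pi\{1-\beta(1-\cos\theta)\}^N\,d\theta,$$

$$Q_N(x_0)=\frac{1-b}{1+b}\,e^{-\Lambda}\int_0^\infty\{1+\beta(\cosh\theta-1)\}^{-N-1}\,d\theta.$$

The first integrand is at most $\exp(-2N\beta\theta^2/\pi^2)$, so the first integral is at most $C(N\beta)^{-1/2}$. For $0\le\theta\le(N\beta)^{-1/2}\le2$ we have $\cosh\theta-1\le\theta^2$, and the second integrand is at least $e^{-2}$. Thus $B\le Ce^{2\Lambda}$, which proves (3.8).

By Rodrigues' formula, $H$ is a constant multiple of the $N$th derivative of $\{(1-u)(u-b^2)\}^N$. Integrate (3.10) by parts $N$ times, substitute $u=be^x$, and use $m(0)=1$. This gives

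$$m(s)=b^{s/q}\,Ee^{sX/q}\prod_{j=1}^N\Big(1-\frac s{qj}\Big),\tag{3.11}$$

where $X$ has a symmetric density on $|x|\le\log(1/b)$ proportional to $\chi(x)^N$, with $\chi(x)=1+b^2-2b\cosh x\in[0,1]$.

Let $S=E\cosh X\ge1$. The derivative of $\chi(x)^{N+1}\sinh x$ integrates to zero over this interval, so

$$2b(N+1)\,E\sinh^2X=E\{\chi(X)\cosh X\}\le S.$$

Since $2b(N+1)\ge1$ and $E\sinh^2X\ge S^2-1\ge S(S-1)$, we get $S\le2$. By symmetry, $Ee^{-X/(2q)}\le S\le2$. Now (3.11) gives

$$|m(-\tfrac12+iy)|^2\le4b^{-1/q}\prod_{j=1}^N\Big(1+\frac1{2qj}\Big)^2\prod_{j=1}^\infty\Big(1+\frac{y^2}{j^2}\Big)\le C(N/b)^{1/q}e^{\pi|y|},$$

because the infinite product is $\sinh(\pi y)/(\pi y)$. As $(N/b)^{1/q}=a^{-1}(Nb)^{1/q}$, (3.9) follows. ∎

**Proof of Theorem 4.** *Upper bounds.* Suppose first that $Nb\ge1/2$, so that $\Lambda\ge1$. The upper bound in (i) follows from (2.1), (3.8) and (3.6).

For (ii), split the integral in Lemma 2.1 at $|y|=\Lambda/\pi$. Use (3.9) on the inner part. On the outer part use $w(y)\le C\Lambda^{-2p}$, (3.8) and Plancherel's identity $\int|m(-\frac12+iy)|^2dy=2\pi\int\psi^2$. We obtain

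$$V_N(a)\le Ca^{-1}\big(\Lambda^{1/q}e^\Lambda+\Lambda^{-2p}e^{2\Lambda}\big)\le Ca^{-1}\Lambda^{-2p}e^{2\Lambda}.$$

By (3.6), this is the upper bound in (ii).

If $Nb<1/2$, increase $b$ to $1/(2N)\le b_0$. The monotonicity of $V_N$ and the case just treated give $V_N(a)\le CV_N(0)$. This suffices for both parts, since $\Lambda$ is bounded.

*Lower bounds.* Since $V_N(a)\ge V_N(0)$, we need only consider large values of $Nb$. Let $\gamma=\gamma(b)$.

Under the assumption of (ii), the inequality $1+|y(v)|\le2\gamma(|v|+1/|v|)$ gives $I(\gamma)\ge-2p\log\gamma-C$. Lemma 3.2 and (3.6) then give the lower bound in (ii).

For (i), fix $0<\delta<1/2$. By Lemma 3.3, once $Nb$ exceeds a threshold depending on $\delta$, there is $u\in[(1-\delta)\gamma,\gamma]$ with $I(u)\ge-\delta\gamma$. We take the threshold to be at least 4.

The function $b\mapsto\gamma(b)/b$ is continuous and increasing on $[1/(2qN+1),1)$, and vanishes at the left endpoint. Hence $u=\gamma(b')$ for some $b'\le b$, and

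$$b'/b\ge\gamma(b')/\gamma(b)\ge1-\delta.$$

Let $a'$ and $\Lambda'$ correspond to $b'$. Then $a'\le a$, $Nb'\ge2$, and

$$\Lambda-\Lambda'\le\frac{2N(b-b')}{1-b_0^2}\le C\delta\Lambda.$$

Lemma 3.2, applied at $a'$, gives

$$V_N(a)\ge V_N(a')\ge c\,a^{-1}e^{2\Lambda'-\delta\gamma}\ge c\,V_N(0)\,\Lambda^{-2/q}e^{(2-C\delta)\Lambda}.$$

Choose $\delta$ so that $C\delta\le\varepsilon/2$. The power of $\Lambda$ is absorbed by $e^{\varepsilon\Lambda/2}$, and (i) follows. ∎

### 3.5 Proof of the Corollary

Fix $k\ge2$. For small $\eta>0$, let $\mu_\eta$ be the measure that assigns to a function the value at $0$ of its interpolating polynomial at the nodes $1,1-\eta,\dots,1-(k-1)\eta$. It is exact for polynomials of degree less than $k$, so it is a $\{1,\dots,k-1\}$-correction.

The map $t\mapsto K_t$ is infinitely differentiable from $(0,\infty)$ into $L^2$. As $\eta\to0$, the divided differences in Newton's interpolation formula converge to its Taylor coefficients at $t=1$. By (2.2), $K_{\mu_\eta}\to W_k$ in $L^2$. Therefore $R(W_k)\ge V_{k-1}(a)$, with $q=1$, for every $a<1$.

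By Theorem 3, $G(K)>0$. Theorem 4(i) now gives

$$\liminf_{k\to\infty}R(W_k)^{1/k}\ge\Big(\frac{1+\sqrt a}{1-\sqrt a}\Big)^2.$$

The right side tends to infinity as $a\to1$. ∎
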